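\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\qed}{\hfill$\square$}

\title{\bf A Short Proof of AMP Decoupling in High-Dimensional LASSO under Objective Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the decoupling theorem of Sakata and Tanzawa for the privacy-preserving LASSO. The theorem says that each component of an approximate message passing (AMP) iterate is asymptotically a soft-thresholded scalar Gaussian observation, shifted by its own privacy noise.

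The usual proofs of state evolution add the last iteration to a known history. We remove the first one. Once a single direction of the design matrix is split off, the remaining iterations form a shorter problem of the same kind, with the same Onsager coefficients.

The resulting induction uses no conditional law of the matrix given the history, no empirical Gram matrix inverse, no operator norm bound and no concentration inequality. It controls individual components as well as averages, and the privacy noise needs only a finite variance.
\end{abstract}

\section{Introduction}

Differential privacy protects individual records by randomizing what is released \citep{dwork2006}. In objective perturbation, the randomness is a linear term added to the loss \citep{chaudhuri2011,kifer2012}. This suits the LASSO, because the released vector can remain sparse. However, the noise then passes through a nonlinear optimization, and its effect on the estimate is not explicit.

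\citet{sakata2026} study this effect with approximate message passing (AMP), when the number of samples $n$ is proportional to the dimension $p$. Their analysis of accuracy and privacy starts from one result, their Theorem~4.1, which reduces each component of the AMP iterate to a scalar Gaussian problem. They derive it by computing two moments of the effective field while treating the messages as independent of the design. A rigorous proof has to account for the fact that every iteration reuses the same matrix.

The dependence on the matrix is complicated at the last iteration, but absent at the first. We therefore analyze only the first multiplication by the matrix, and show that what remains is an instance of the same statement with one multiplication fewer.

\subsection{Related Works}

We group earlier work by its treatment of the reused matrix, and then turn to privacy.

\paragraph{Conditioning on the history.}
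State evolution was introduced by \citet{donoho2009} and proved by \citet{bayati2011} with the conditioning technique of \citet{bolthausen2014}. One computes the law of the matrix given all past iterates, and controls the projections and inverse Gram matrices in that law. \citet{javanmard2013} allow side information in the nonlinearities, and \citet{berthier2020} organize the argument around an auxiliary long-memory recursion; see \citet{feng2022} for an exposition. The averaged form of the decoupling theorem falls within this theory. What we offer is a simpler proof.

\paragraph{Explicit Gaussian couplings.}
The closest work, and the simplest earlier proof we know, is that of \citet{reeves2025}. For a symmetric matrix, it builds a Gram--Schmidt basis along a comparison process and extracts exact Gaussian vectors with the help of a second matrix. The error is bounded through sample covariances whitened by a Cholesky factor, a stability estimate and Gaussian concentration. This gives sharp finite-sample bounds on the total Euclidean error, which we do not attempt. We share with it the formulation as a coupling and the use of moment-matching conditions. A related decomposition appears in \citet{li2022}.

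\paragraph{Revealing one direction at a time.}
Splitting one direction off a Gaussian matrix is classical \citep{trotter1984,silverstein1985}. \citet{lu2021} repeats this operation to simulate iterative algorithms exactly, and it is a standard tool for lower bounds on matrix--vector queries \citep{sun2019}. Our formula \eqref{eq:split} is this operation, and unrolling our induction would produce an orthogonalization of the same type. The step we have not found elsewhere is that the state evolution statement itself survives one such split, so that the unrolled construction never has to be analyzed.

\paragraph{Component-wise methods.}
Laws of single components have been obtained by Stein's method \citep{gufler2023} and by leave-one-out arguments \citep{bao2023}. These works assume smooth nonlinearities for their component-wise results and estimate derivatives of the whole trajectory. The cavity method \citep{dandi2026} and Gaussian interpolation \citep{bosch2026} give further routes to such dynamical limits.

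\paragraph{Private estimation in proportional dimensions.}
\citet{dwork2024} determine the asymptotic error of objective and output perturbation for robust linear regression and related problems. We are concerned only with the AMP iterates for the LASSO.

\subsection{Our contribution}

\begin{itemize}
\item \textbf{Induction on the first step:}
Lemma~\ref{lem:main} describes the answers of a Gaussian matrix to adaptive queries. Its proof is one rank-one decomposition and two short identities.

\item \textbf{An elementary proof of decoupling:}
Besides basic properties of Gaussian vectors, the theorem then needs only the weak law of large numbers and one-dimensional Gaussian integration by parts. We work directly with the rectangular design, the soft threshold and the data-dependent coefficients, without symmetrization or smoothing.

\item \textbf{Components with assigned values:}
The same lines give the limit law of a single component whose ground truth and privacy noise are prescribed.
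\end{itemize}

\section{Problem setting}

\subsection{Private LASSO via Objective Perturbation}

We observe $X\in\mathbb{R}^{n\times p}$ and $\bm y=X\bm\beta^\star+\bm\xi$. For $\lambda>0$ and privacy noise $\bm\eta\in\mathbb{R}^p$, the perturbed objective is
\[
\tfrac12\|\bm y-X\bm\beta\|_2^2+\lambda\|\bm\beta\|_1+\bm\eta^\top\bm\beta .
\]

\subsection{Assumptions on the data and the privacy noise}

We use the model of \citet{sakata2026}, who write $\bm\beta^{(0)}$ for $\bm\beta^\star$. The arrays $X$, $\bm\beta^\star$, $\bm\xi$ and $\bm\eta$ are mutually independent, and each has i.i.d.\ entries.

\paragraph{Setting D (Data model).}
$X_{\mu i}\sim{\cal N}(0,1/p)$, $\beta_i^\star\sim(1-\rho)\delta_0+\rho\,{\cal N}(0,\sigma_\beta^2)$ and $\xi_\mu\sim{\cal N}(0,\sigma_\xi^2)$, where $\rho\in[0,1]$, $\sigma_\beta>0$ and $\sigma_\xi\ge0$.

\paragraph{Setting P (Privacy noise model).}
$\eta_i\sim P_\eta$, where $P_\eta$ is any law with finite second moment.

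\subsection{Notion of asymptotic equivalence}

Throughout, $p\to\infty$ and $n/p\to\alpha\in(0,\infty)$, and limits of random variables are in probability. For two vectors of the same length, $n$ or $p$, put $\ip{\bm x}{\bm w}=\bm x^\top\bm w/p$. We write
\[
\bm x\simeq\bm x'\qquad\text{if}\qquad
\ip{\bm x-\bm x'}{\bm x-\bm x'}\to0\quad\text{and}\quad x_i-x_i'\to0\ \text{ for each fixed } i .
\]
Call $\bm x$ \emph{bounded} if $\ip{\bm x}{\bm x}$ and each fixed coordinate are bounded in probability. If $\bm x\simeq\bm x'$ and $\bm w\simeq\bm w'$ are bounded and $a_p\to a$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}
a_p\bm x+\bm w\simeq a\bm x'+\bm w',\qquad \ip{\bm x}{\bm w}-\ip{\bm x'}{\bm w'}\to0 .
\label{eq:rules}
\end{equation}

\section{Approximate Message Passing algorithm}

Define the soft threshold and the associated variance by
\[
\MM(\Sigma,x)=\mathrm{sgn}(x)\,(|x|-\lambda\Sigma)_+,\qquad
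\VV(\Sigma,x)=\Sigma\,\II(|x|>\lambda\Sigma).
\]
They act on vectors coordinate by coordinate. AMP starts from $\wh{\bm\beta}^{(0)}=\bm0$, $\bm r^{(0)}=\bm y$ and a constant $s^{(0)}\ge0$, and iterates
\begin{align}
\wh\Sigma^{(t)}&=(1+s^{(t)})/\alpha, &
\bm m^{(t)}&=\wh{\bm\beta}^{(t)}+X^\top\bm r^{(t)}/\alpha,\label{eq:amp1}\\
\wh{\bm\beta}^{(t+1)}&=\MM\big(\wh\Sigma^{(t)},\bm m^{(t)}-\bm\eta\wh\Sigma^{(t)}\big), &
s^{(t+1)}&=\frac1p\sum_{i=1}^p\VV\big(\wh\Sigma^{(t)},m_i^{(t)}-\eta_i\wh\Sigma^{(t)}\big),\label{eq:amp2}
\end{align}
\begin{equation}
\bm r^{(t+1)}=\bm y-X\wh{\bm\beta}^{(t+1)}+\frac{s^{(t+1)}}{1+s^{(t)}}\,\bm r^{(t)} .
\label{eq:amp3}
\end{equation}
The last term of \eqref{eq:amp3} is the Onsager correction.

This is the standard form of AMP. \citet{sakata2026} display the residual $r_\mu$ through edge messages, as $y_\mu-\sum_iX_{\mu i}\wh\beta_{i\to\mu}$. Expanding those messages to first order and replacing $X_{\mu i}^2$ by $1/p$ gives \eqref{eq:amp1}--\eqref{eq:amp3}. Section~\ref{sec:edge} justifies this customary reduction; it plays no part in the proof of the theorem.

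\section{Asymptotic behavior based on State Evolution}

\subsection{Decoupling}

Let $\beta^\star$, $\eta$ and $\xi$ be independent scalars with the laws in Settings~D and~P, and let $z\sim{\cal N}(0,1)$ be independent of them. Starting from $E^{(0)}=\rho\sigma_\beta^2+\sigma_\xi^2$ and $V^{(0)}=s^{(0)}$, set
\begin{align}
\sigma_z^{(t)}&=\sqrt{E^{(t)}/\alpha},\qquad \Sigma^{(t)}=(1+V^{(t)})/\alpha,\nonumber\\
E^{(t+1)}&=\EE\Big[\big(\beta^\star-\MM(\Sigma^{(t)},\beta^\star+\sigma_z^{(t)}z-\eta\Sigma^{(t)})\big)^2\Big]+\sigma_\xi^2,\label{eq:SE_E}\\
V^{(t+1)}&=\EE\Big[\VV(\Sigma^{(t)},\beta^\star+\sigma_z^{(t)}z-\eta\Sigma^{(t)})\Big].\label{eq:SE_V}
\end{align}
\citet{sakata2026} print the index $t$ on both sides of these equations. They identify $E^{(t)}$ with the error of the $t$-th iterate, so the left sides must carry $t+1$.

\begin{Thm}[AMP decoupling with privacy noise]
\label{thm:main}
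Assume Settings~D and~P, and fix $t\ge0$. The model can be realized together with a vector $\bm z\sim{\cal N}(\bm0,I_p)$, independent of $(\bm\beta^\star,\bm\eta,\bm\xi)$, so that
\begin{equation}
\bm m^{(t)}\simeq\bm\beta^\star+\sigma_z^{(t)}\bm z,\qquad
\wh{\bm\beta}^{(t+1)}\simeq\MM\big(\Sigma^{(t)},\bm\beta^\star+\sigma_z^{(t)}\bm z-\bm\eta\Sigma^{(t)}\big).
\label{eq:main}
\end{equation}
Moreover, $\frac1p\|\wh{\bm\beta}^{(t+1)}-\bm\beta^\star\|_2^2+\sigma_\xi^2\to E^{(t+1)}$ and $s^{(t+1)}\to V^{(t+1)}$.

All of this remains true if finitely many pairs $(\beta_i^\star,\eta_i)$ are assigned fixed values in the support of their law. In particular, a component with assigned values $(\beta_\circ,\eta_\circ)$ satisfies
\[
\wh\beta_i^{(t+1)}\xrightarrow{d}\MM\big(\Sigma^{(t)},\beta_\circ+\sigma_z^{(t)}z-\eta_\circ\Sigma^{(t)}\big).
\]
\end{Thm}

The last display is the assertion of Theorem~4.1 of \citet{sakata2026}. Their Section~5.1 uses it in the form of a conditional law converging in probability, and this also follows from \eqref{eq:main}. Indeed, for bounded Lipschitz $\psi$,
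\begin{equation}
\EE\big[\psi(\wh\beta_i^{(t+1)})\,\big|\,\bm\beta^\star,\bm\eta\big]
-\EE_z\,\psi\big(\MM(\Sigma^{(t)},\beta_i^\star+\sigma_z^{(t)}z-\eta_i\Sigma^{(t)})\big)\to0,
\label{eq:conditional}
\end{equation}
because the left side is the conditional expectation of a uniformly bounded variable that tends to zero. Relation \eqref{eq:main} also shows that finitely many components are asymptotically independent. The theorem is proved in Section~\ref{sec:proof_thm}.

\subsection{Adaptive queries to a Gaussian matrix}

AMP sees $X$ only through products with vectors. Write $X_k=X$ for even $k$ and $X_k=X^\top$ for odd $k$. A \emph{query procedure} with side information $W$ is a rule that produces vectors $\bm u_j,\dots,\bm u_T$, where the query $\bm u_k$ is a measurable function of $W$ and of the earlier answers $X_j\bm u_j,\dots,X_{k-1}\bm u_{k-1}$.

The next lemma compares the queries with reference vectors $\bm U_k$, and the answers with Gaussian vectors $\bm Z_k$. Thus $\bm U_k$ has the length of the $k$-th query, and $\bm Z_k$ has the length of the $k$-th answer. The numbers $j$, $T$, $b_k$ and $C_{kl}$ do not depend on $p$.

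\begin{Lem}[Answers to adaptive queries]
\label{lem:main}
Let $(C_{kl})_{j\le k,l\le T}$ be positive definite, with $C_{kl}=0$ when $k-l$ is odd. Let $\bm Z_j,\dots,\bm Z_T$ be centered, jointly Gaussian and independent of $W$, with $\mathrm{Cov}(\bm Z_k,\bm Z_l)=C_{kl}I$, read as zero when $k-l$ is odd. Let $\bm U_j,\dots,\bm U_T$ be bounded random vectors such that
\begin{equation}
\ip{\bm U_k}{\bm U_l}\to C_{kl}\quad(k-l\text{ even}),\qquad
\ip{\bm U_k}{\bm Z_l}\to b_kC_{k-1,l}\quad(k-l\text{ odd}).
\label{eq:match}
\end{equation}
By convention, $C_{j-1,l}=0$ and $\bm U_{j-1}=\bm0$.

Then, for any query procedure, an extension of the probability space carries a matrix $X$, independent of $W$ and with i.i.d.\ ${\cal N}(0,1/p)$ entries, such that for each $j\le k\le T$,
\begin{equation}
\bm u_l\simeq\bm U_l\ \text{ for all } j\le l\le k
\qquad\Longrightarrow\qquad
X_k\bm u_k\simeq\bm Z_k+b_k\bm U_{k-1}.
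\label{eq:answer}
\end{equation}
\end{Lem}

The term $b_k\bm U_{k-1}$ is what the Onsager correction subtracts. The second condition in \eqref{eq:match} is what Gaussian integration by parts gives when $\bm U_k$ depends on the Gaussian vectors only through $\bm Z_{k-1}$.

The proof, in Section~\ref{sec:proof_lem}, rests on one observation. The first query depends on $W$ alone, so we may prescribe its answer to be a multiple of $\bm Z_j$, and then regard $\bm Z_j$ as additional side information. If we remove from each $\bm U_k$ its component along $\bm U_j$, and from each $\bm Z_k$ its component along $\bm Z_j$, then \eqref{eq:match} still holds with the same $b_k$. The lemma thus reduces to itself with one query fewer.

\section{Conclusion}

We proved the decoupling of AMP under objective perturbation by removing one matrix multiplication at a time, starting from the first. The privacy noise enters the argument only as side information. Nothing in Lemma~\ref{lem:main} refers to the LASSO, and the lemma requires neither separability nor continuity of the query procedure.

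As in the original theorem, the number of iterations is fixed. We give no rate of convergence, and we do not address the limit $t\to\infty$ or the formulas for the on-average KL divergence.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

Sections~\ref{sec:proof_lem} and~\ref{sec:proof_thm} form the complete proof of Theorem~\ref{thm:main}. Section~\ref{sec:edge} compares the two ways of writing the algorithm.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{section}{0}

\section{Removing the first query}
\label{sec:proof_lem}

We prove Lemma~\ref{lem:main} by induction on the number of queries. If there are none, take any Gaussian matrix independent of everything else. Now suppose $j\le T$.

\paragraph{The reduced reference vectors.}
Put $c_k=C_{kj}/C_{jj}$ and
\[
\wt{\bm U}_k=\bm U_k-c_k\bm U_j,\qquad
\wt{\bm Z}_k=\bm Z_k-c_k\bm Z_j,\qquad
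\wt C_{kl}=C_{kl}-C_{kj}C_{jl}/C_{jj}.
\]
When $k-j$ is odd, $c_k=0$ and nothing is subtracted. Note that $\wt{\bm U}_j=\bm0$ and $\wt C_{jl}=0$, in agreement with the conventions of the lemma for the starting index $j+1$.

The matrix $(\wt C_{kl})_{k,l>j}$ is a Schur complement, so it is positive definite, and it vanishes when $k-l$ is odd. It is the covariance of the vectors $\wt{\bm Z}_k$. These are uncorrelated with $\bm Z_j$, hence independent of $\wt W=(W,\bm Z_j)$. By \eqref{eq:match} and the convention $C_{j-1,l}=0$,
\begin{equation}
\ip{\bm U_j}{\bm Z_l}\to0\qquad(l-j\text{ odd}).
\label{eq:orth}
\end{equation}
Expanding the inner products for $k,l>j$ now gives
\begin{align*}
\ip{\wt{\bm U}_k}{\wt{\bm U}_l}&\to\wt C_{kl} &&(k-l\text{ even}),\\
\ip{\wt{\bm U}_k}{\wt{\bm Z}_l}&\to b_k(C_{k-1,l}-c_lC_{k-1,j})=b_k\wt C_{k-1,l} &&(k-l\text{ odd}).
\end{align*}
So the reduced objects satisfy the hypotheses of the lemma on the indices $j+1,\dots,T$.

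\paragraph{The reduced procedure.}
Let $\bm v$ be the positive multiple of $\bm u_j$ with $\ip{\bm v}{\bm v}=C_{jj}$; if $\bm u_j=\bm0$, use a fixed vector of that norm. Then $\bm v$ is a function of $W$. Let $\Pi=I-\bm v\bm v^\top/(pC_{jj})$ be the projection orthogonal to $\bm v$. For any $n\times p$ matrix $\wt X$, define $X$ by
\begin{equation}
X_j=\wt X_j\Pi+\frac{\bm Z_j\bm v^\top}{pC_{jj}} .
\label{eq:split}
\end{equation}
Run the given procedure on $X$. Put $\wt{\bm u}_k=\Pi\bm u_k$ for $k-j$ even, and $\wt{\bm u}_k=\bm u_k$ for $k-j$ odd. By \eqref{eq:split} and its transpose,
\begin{equation}
X_k\bm u_k=
\begin{cases}
\wt X_k\wt{\bm u}_k+\ip{\bm v}{\bm u_k}\,\bm Z_j/C_{jj}, & k-j\text{ even},\\[3pt]
\Pi\wt X_k\wt{\bm u}_k+\ip{\bm Z_j}{\bm u_k}\,\bm v/C_{jj}, & k-j\text{ odd}.
\end{cases}
\label{eq:two}
\end{equation}
Since $\wt{\bm u}_j=\bm0$, the first answer is a function of $\wt W$. Each later answer is computed from $\wt W$, the current query and the product $\wt X_k\wt{\bm u}_k$. Hence $\wt{\bm u}_{j+1},\dots,\wt{\bm u}_T$ is a query procedure for $\wt X$ with side information $\wt W$.

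Let $\wt X$ be the Gaussian matrix that the induction hypothesis provides for this procedure. It is independent of $(W,\bm Z_j)$. Given $W$, the rows of \eqref{eq:split} are therefore independent centered Gaussian vectors with covariance
\[
\frac{\Pi}{p}+\frac{\bm v\bm v^\top}{p^2C_{jj}}=\frac Ip .
\]
Thus $X$ has i.i.d.\ ${\cal N}(0,1/p)$ entries and is independent of $W$.

\paragraph{The answers.}
Suppose $\bm u_l\simeq\bm U_l$ for $j\le l\le k$. We use \eqref{eq:rules} freely. Since $\ip{\bm u_j}{\bm u_j}\to C_{jj}$, we have $\bm v\simeq\bm U_j$. For $l\le k$ with $l-j$ even, it follows that $\ip{\bm v}{\bm u_l}/C_{jj}\to c_l$. Hence $\wt{\bm u}_l\simeq\wt{\bm U}_l$ for all $l\le k$.

If $k=j$, then \eqref{eq:two} gives $X_j\bm u_j\simeq\bm Z_j$, as required. If $k>j$, the induction hypothesis gives
\begin{equation}
\wt X_k\wt{\bm u}_k\simeq\wt{\bm Z}_k+b_k\wt{\bm U}_{k-1}.
\label{eq:IH}
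\end{equation}
For $k-j$ even, $\wt{\bm U}_{k-1}=\bm U_{k-1}$, and \eqref{eq:two} becomes
\[
X_k\bm u_k\simeq\wt{\bm Z}_k+b_k\bm U_{k-1}+c_k\bm Z_j=\bm Z_k+b_k\bm U_{k-1}.
\]
For $k-j$ odd, $\wt{\bm Z}_k=\bm Z_k$. We have $\ip{\bm U_j}{\bm Z_k}\to0$ by \eqref{eq:orth}, and $\ip{\bm U_j}{\wt{\bm U}_{k-1}}\to0$ by the choice of $c_{k-1}$. So the inner product of \eqref{eq:IH} with $\bm v$ tends to zero, and $\Pi$ may be dropped from \eqref{eq:two}. Also $\ip{\bm Z_j}{\bm u_k}/C_{jj}\to b_kc_{k-1}$ by \eqref{eq:match}. Therefore
\[
X_k\bm u_k\simeq\bm Z_k+b_k\wt{\bm U}_{k-1}+b_kc_{k-1}\bm U_j=\bm Z_k+b_k\bm U_{k-1}.
\]
This proves \eqref{eq:answer}. \qed

\section{State Evolution}
\label{sec:proof_thm}

We prove Theorem~\ref{thm:main}, assuming $\rho>0$ until Section~\ref{sec:null}.

\subsection{The reference vectors}

Define scalar variables
\begin{equation}
U_0=\beta^\star,\qquad
U_{2t+1}=\frac{\xi+Z_{2t}}{\alpha},\qquad
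U_{2t+2}=\beta^\star-\MM\big(\Sigma^{(t)},\beta^\star+Z_{2t+1}-\eta\Sigma^{(t)}\big).
\label{eq:U}
\end{equation}
Here $(Z_k)_{k\ge0}$ is a centered Gaussian sequence, independent of $(\beta^\star,\eta,\xi)$. Its covariance is $C_{kl}=a_k\EE[U_kU_l]$ for $k-l$ even and $C_{kl}=0$ otherwise, where $a_k=1$ for even $k$ and $a_k=\alpha$ for odd $k$. This is a valid recursive definition: $U_k$ is square integrable, it involves no $Z_l$ other than $Z_{k-1}$, and Gram matrices are positive semidefinite. Comparing with \eqref{eq:SE_E}, we find by induction that
\[
C_{2t,2t}=E^{(t)}-\sigma_\xi^2,\qquad C_{2t+1,2t+1}=E^{(t)}/\alpha=(\sigma_z^{(t)})^2 .
\]

The matrix $C$ is in fact positive definite. We have $C_{00}=\rho\sigma_\beta^2>0$. Suppose the block with indices below $k$ is positive definite, and condition on $\beta^\star,\eta,\xi,Z_0,\dots,Z_{k-2}$. Then $U_0,\dots,U_{k-1}$ are constants, while $U_k$ is a nonconstant continuous function of the nondegenerate Gaussian variable $Z_{k-1}$. So $U_k$ is not a linear combination of its predecessors, and the next block is positive definite too.

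For $k\ge1$, the variable $U_k$ is Lipschitz in $Z_{k-1}$, and $Z_l$ is the sum of $(C_{k-1,l}/C_{k-1,k-1})Z_{k-1}$ and a centered variable independent of $U_k$. Gaussian integration by parts gives $a_k\EE[U_kZ_l]=b_kC_{k-1,l}$ with $b_k=a_k\EE[\partial U_k/\partial Z_{k-1}]$. By \eqref{eq:U} and \eqref{eq:SE_V},
\begin{equation}
b_{2t+1}=1,\qquad b_{2t+2}=-V^{(t+1)}/\Sigma^{(t)} .
\label{eq:b}
\end{equation}
For $k=0$ we have $\EE[U_0Z_l]=0$, and we set $b_0=0$.

Fix a horizon $T$ and let $W=(\bm\beta^\star,\bm\eta,\bm\xi)$. Take Gaussian vectors $\bm Z_k$ with covariance $C$, independent of $W$, and define $\bm U_k$ by applying \eqref{eq:U} to each coordinate. The coordinates are i.i.d.\ copies of the scalar variables, apart from the finitely many assigned ones, whose laws do not depend on $p$. So the vectors are bounded, and the weak law of large numbers gives \eqref{eq:match} with $j=0$.

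\subsection{Following the algorithm}
\label{sec:follow}

Put $\bm u_{2t}=\bm\beta^\star-\wh{\bm\beta}^{(t)}$ and $\bm u_{2t+1}=\bm r^{(t)}/\alpha$. Equations \eqref{eq:amp1} and \eqref{eq:amp3} read
\begin{equation}
\bm r^{(t)}=\bm\xi+X\bm u_{2t}+\frac{s^{(t)}}{\wh\Sigma^{(t-1)}}\,\bm u_{2t-1},\qquad
\bm m^{(t)}=\bm\beta^\star-\bm u_{2t}+X^\top\bm u_{2t+1},
\label{eq:queries}
\end{equation}
where the term in $\bm u_{2t-1}$ is absent for $t=0$. Together with \eqref{eq:amp2}, this exhibits AMP as a query procedure with side information $W$. Let $X$ be the matrix given by Lemma~\ref{lem:main}. Then $(X,W)$ has the law required by the model.

Suppose that $2t+1\le T$, that $\bm u_l\simeq\bm U_l$ for $l\le2t$, and that $s^{(l)}\to V^{(l)}$ for $l\le t$. These relations hold for $t=0$, and we extend them to $t+1$.

Apply \eqref{eq:answer} with $k=2t$. By \eqref{eq:b}, the term $b_{2t}\bm U_{2t-1}$ cancels the Onsager term in \eqref{eq:queries}. Hence $\bm r^{(t)}\simeq\bm\xi+\bm Z_{2t}$, that is, $\bm u_{2t+1}\simeq\bm U_{2t+1}$. Next apply \eqref{eq:answer} with $k=2t+1$. The term $b_{2t+1}\bm U_{2t}$ cancels $-\bm u_{2t}$, so
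\[
\bm m^{(t)}\simeq\bm\beta^\star+\bm Z_{2t+1}.
\]
Since $\wh\Sigma^{(t)}\to\Sigma^{(t)}$ and $|\MM(\Sigma,x)-\MM(\Sigma',x')|\le|x-x'|+\lambda|\Sigma-\Sigma'|$, we obtain $\bm u_{2t+2}\simeq\bm U_{2t+2}$.

It remains to count the active components. Put
\[
g_i=|m_i^{(t)}-\eta_i\wh\Sigma^{(t)}|-\lambda\wh\Sigma^{(t)},\qquad
G_i=|\beta_i^\star+Z_{2t+1,i}-\eta_i\Sigma^{(t)}|-\lambda\Sigma^{(t)} .
\]
Then $\bm g\simeq\bm G$, and for every $\epsilon>0$,
\begin{equation}
|\II(g_i>0)-\II(G_i>0)|\le\II(|G_i|\le\epsilon)+(g_i-G_i)^2/\epsilon^2 .
\label{eq:count}
\end{equation}
The scalar version $G$ of $G_i$ has no atoms, because $Z_{2t+1}$ has a density. Averaging \eqref{eq:count} over $i$, and letting $p\to\infty$ and then $\epsilon\to0$, gives $s^{(t+1)}\to\Sigma^{(t)}\PP(G>0)=V^{(t+1)}$.

This closes the induction. With $\bm z=\bm Z_{2t+1}/\sigma_z^{(t)}$ we have proved \eqref{eq:main}. Finally, $\ip{\bm u_{2t+2}}{\bm u_{2t+2}}\to\EE[U_{2t+2}^2]=E^{(t+1)}-\sigma_\xi^2$.

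\subsection{The case of zero signal}
\label{sec:null}

If $\rho=0$, then $\bm u_0=\bm U_0=\bm0$ and $\bm Z_0=\bm0$ exactly, and we start the lemma at a later index. If $\sigma_\xi>0$, then $\bm u_1=\bm U_1$ and $C_{11}>0$, and the proof above applies with $j=1$.

If also $\sigma_\xi=0$, then $\bm u_1=\bm U_1=\bm0$ and $\bm m^{(0)}=\bm Z_1=\bm0$. Hence $\bm u_2=\bm U_2$, and $s^{(1)}\to V^{(1)}$ by the law of large numbers. If $\PP(|\eta|>\lambda)>0$, then $C_{22}>0$ and the proof applies with $j=2$. Otherwise all $|\eta_i|\le\lambda$, and the iterates and their scalar counterparts stay at zero. Whenever $\sigma_z^{(t)}=0$, any independent standard Gaussian vector serves as $\bm z$. \qed

\section{AMP written with edge messages}
\label{sec:edge}

Before the reduction to \eqref{eq:amp1}--\eqref{eq:amp3}, the updates in Section~3.3 of \citet{sakata2026} are
\begin{gather*}
\bar r_\mu^{(t)}=y_\mu-\sum_iX_{\mu i}\bar\beta_{i\to\mu}^{(t)},\qquad
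\bar m_i^{(t)}=\frac1\alpha\sum_\mu\big(X_{\mu i}\bar r_\mu^{(t)}+X_{\mu i}^2\bar\beta_i^{(t)}\big),\\
\bar\beta_{i\to\mu}^{(t+1)}=\MM\big(\bar\Sigma^{(t)},\ \bar m_i^{(t)}-X_{\mu i}\bar r_\mu^{(t)}/\alpha-\eta_i\bar\Sigma^{(t)}\big).
\end{gather*}
The quantities $\bar\Sigma^{(t)}$, $\bar{\bm\beta}^{(t+1)}$ and $\bar s^{(t+1)}$ are computed as in \eqref{eq:amp1}--\eqref{eq:amp2}. The estimates and messages start at zero, and $\bar s^{(0)}=s^{(0)}$.

\begin{Prop}
Under Settings~D and~P, with no assigned values, $\bar{\bm m}^{(t)}\simeq\bm m^{(t)}$, $\bar{\bm\beta}^{(t)}\simeq\wh{\bm\beta}^{(t)}$ and $\bar s^{(t)}\to V^{(t)}$ for each $t$. Hence the first paragraph of Theorem~\ref{thm:main} and the conditional law \eqref{eq:conditional} hold for this recursion too.
\end{Prop}

\noindent\emph{Proof.}
Write $\bm x\approx\bm x'$ if $\ip{\bm x-\bm x'}{\bm x-\bm x'}\to0$. It is enough to prove the relations with $\approx$. Indeed, each difference $\bm d$ has exchangeable coordinates, so $\EE\min(1,d_i^2)\le\EE\min(1,\ip{\bm d}{\bm d})$.

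We use the standard bound $\EE\|X\|_{\rm op}\le1+\sqrt{n/p}$ \citep{davidson2001}. Gaussian and chi-square tail bounds show that $\max_{\mu,i}|X_{\mu i}|\to0$, and that $\sum_iX_{\mu i}^2\to1$ and $\sum_\mu X_{\mu i}^2\to\alpha$ uniformly. The matrix $Y_{\mu i}=X_{\mu i}^2-1/p$ has independent centered entries with $\EE Y_{\mu i}^4=O(p^{-4})$, so $\EE\|Y\|_{\rm op}^4\le\EE\,\mathrm{tr}[(YY^\top)^2]=O(1/p)$.

Suppose $\bar{\bm r}^{(t)}\approx\bm r^{(t)}$, $\bar{\bm\beta}^{(t)}\approx\wh{\bm\beta}^{(t)}$ and $\bar s^{(t)}\to V^{(t)}$, as is the case for $t=0$. If $\sigma_z^{(t)}=0$, then by Section~\ref{sec:null} both residuals vanish and the two recursions agree exactly in this step. So assume $\sigma_z^{(t)}>0$. The bounds above give $\bar{\bm m}^{(t)}\approx\bm m^{(t)}$. The argument of Section~\ref{sec:follow} then gives $\bar{\bm\beta}^{(t+1)}\approx\wh{\bm\beta}^{(t+1)}$ and $\bar s^{(t+1)}\to V^{(t+1)}$.

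For the residual, write $\bar r_\mu=\bar r_\mu^{(t)}$ and $\bar\beta_i^{(t+1)}-\bar\beta_{i\to\mu}^{(t+1)}=D_{\mu i}X_{\mu i}\bar r_\mu/\alpha$, where $D_{\mu i}\in[0,1]$ is the average slope of the soft threshold between the two arguments. Then
\[
\bar r_\mu^{(t+1)}=y_\mu-(X\bar{\bm\beta}^{(t+1)})_\mu+B_\mu\bar r_\mu/\alpha,\qquad B_\mu=\sum_iX_{\mu i}^2D_{\mu i}.
\]
The coefficient in \eqref{eq:amp3} tends to $q/\alpha$ with $q=\PP(G>0)$. It therefore suffices to show that $\frac1p\sum_\mu(B_\mu-q)^2\bar r_\mu^2\to0$.

Fix $K,\epsilon>0$. Let $\bar g_i$ be the analogue of $g_i$, and put $d_i^\pm=\II(\bar g_i>\mp\epsilon)$. With probability tending to one, $d_i^-\le D_{\mu i}\le d_i^+$ for all $i$ and all rows with $|\bar r_\mu|\le K$. For these rows, $B_\mu$ lies between the two numbers $(Y\bm d^\pm)_\mu+\frac1p\sum_id_i^\pm$. Here $Y\bm d^\pm\approx\bm0$, and $\frac1p\sum_id_i^\pm\to\PP(G>\mp\epsilon)$ as in \eqref{eq:count}. So these rows contribute at most $\alpha K^2\PP(|G|\le\epsilon)^2+o_\PP(1)$.

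For the other rows, $|B_\mu-q|\le2$ with probability tending to one, and $\bar r_\mu^2\le4(|\bar r_\mu|-K/2)_+^2$. Since $\bar{\bm r}^{(t)}\approx\bm\xi+\bm Z_{2t}$, they contribute at most $16\alpha\,\EE[(|\xi+Z_{2t}|-K/2)_+^2]+o_\PP(1)$. Let $\epsilon\to0$ and then $K\to\infty$. \qed

\end{document}
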